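# An exact convergence criterion for nonmonotone line searches with weighted reference values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Pu showed that a nonmonotone F-rule built on an average of the last $M$ function values, with all weights bounded away from zero, drives the gradients to zero when the objective is bounded below and the directions satisfy an angle-type condition. We give a necessary and sufficient condition on the weights for this theorem to hold. The memory may be unbounded, the weights may be selected adaptively from prescribed compact sets, and they may be negative provided their tail sums are nonnegative. For nonnegative weights the condition is explicit. For fixed nonnegative weights it says that the current value has positive weight and the mean lag is finite. Every rule in our class that violates the condition has a run, on one fixed coercive function with Lipschitz gradient, along which the gradients do not tend to zero.

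*MSC:* 65K05; 90C30

*Keywords:* Unconstrained optimization; Nonmonotone F-rule; Global convergence; Unbounded memory; Necessary and sufficient condition

## 1. Introduction

We study line search methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with $f$ continuously differentiable. Such a method sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is a descent direction. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $t_k=-g_k^{T}d_k/\|d_k\|$.

A nonmonotone search compares the new function value with a reference value $R_k\ge f_k$. Sun, Han and Sun [17] brought the usual acceptance tests under one inequality, the F-rule

$$f_{k+1}\le R_k-\sigma(t_k), \tag{2}$$

where $\sigma$ is a forcing function. Their $R_k$ is the largest of the recent function values, as in Grippo, Lampariello and Lucidi [10]. Their analysis uses a compact level set and the two conditions

$$t_k\ge\sigma_1(\|g_k\|), \tag{3}$$

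$$\|d_k\|\le c\|g_k\|, \tag{4}$$

where $\sigma_1$ is again a forcing function. Condition (4) excludes long steps from points with small gradient. Dai [5] relaxed it and obtained $\liminf\|g_k\|=0$.

Yu and Pu [20], following a trust region idea of Ulbrich [18], took for $R_k$ the larger of $f_k$ and a convex combination of the last $M$ values, with all weights at least $\lambda>0$. Their main theorem gives

$$\lim_{k\to\infty}\|g_k\|=0 \tag{5}$$

under (3), with neither (4) nor compactness.

Many other reference values have been analyzed. Zhang and Hager [21] average all past values recursively. Amini et al. [2] mix the current value with the recent maximum, and further convex combinations appear in [1,11]. Sachs and Sachs [16] and Grapiglia and Sachs [8] treat general $R_k$ under hypotheses on $R_k-f_k$, such as summability. For proximal gradient methods, the known results on the mean rule need fewer hypotheses than those on the max rule [6,12,13]. A recent study of the max rule with vanishing steps is [14]. These works give sufficient conditions. To our knowledge, it has not been determined which weights yield (5) from (3) alone.

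In this paper we settle that question for all weights with nonnegative tail sums, with no bound on the memory. Let $\rho_j$ be the largest total increase that the rule permits after a single unit decrease at iteration $j$. We prove that (3) implies (5) for all objectives bounded below if and only if every $\rho_j$ is finite and $\limsup\rho_j<1$. In that case $R_k-f_k$ is automatically summable. For nonnegative weights we reduce the criterion to two conditions that can be read off the weights.

Some ingredients have precedents outside optimization. Scalar averaging inequalities were studied by Copson [4] and Borwein [3]. Proskurnikov et al. [15] give sufficient conditions for time-varying averaging inequalities with bounded delays, and the sufficiency part of our Example 1 is close to their results. The role of the mean lag is familiar from the renewal theorem [7]. Our test function uses the failure of Sard's theorem at low smoothness, found by Whitney [19], in the form with sums of Cantor sets used by Grinberg [9].

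Section 2 describes the rule. Section 3 proves the criterion, Section 4 applies it to examples, and Section 5 contains closing remarks.

## 2. A general nonmonotone F-rule

Let $\mathscr L=\{x: f(x)\le f_0\}$. Our only standing hypothesis is the following.

**Assumption 1.** The function $f$ is continuously differentiable and bounded below.

In [20] the gradient is also uniformly continuous near $\mathscr L$. This serves to place the standard line searches within the F-rule and is not needed once (2) is given. All our counterexamples have globally Lipschitz gradients.

**Definition 1.** A map $\sigma:[0,\infty)\to[0,\infty)$ is a *forcing function* if $\sigma(u_i)\to0$ implies $u_i\to0$.

**Definition 2.** A *weight scheme* is a sequence of nonempty compact sets $W_k\subset\mathbb R^{k+1}$, $k\ge0$, whose elements $\lambda=(\lambda_0,\dots,\lambda_k)$ satisfy

$$\sum_{r=0}^k\lambda_r=1,\qquad \sum_{r=i}^k\lambda_r\ge0\quad(1\le i\le k).$$

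Its reference value is

$$R_k=\max\Big[f_k,\ \max_{\lambda\in W_k}\sum_{r=0}^k\lambda_rf_{k-r}\Big]. \tag{6}$$

A *run* is an infinite sequence $x_{k+1}=x_k+\alpha_kd_k$, with $g_k^Td_k<0$ and $\alpha_k\ge0$, that satisfies (2) and (6) for some forcing function $\sigma$. The scheme is *strongly convergent* if (5) holds for every run satisfying (3), on every $f$ satisfying Assumption 1, in every dimension.

Prescribed weights correspond to singletons $W_k$. An algorithm that selects its weights from $W_k$ in any adaptive way also produces a run.

As an illustration, consider the nonmonotone Wolfe conditions

$$f_{k+1}\le R_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\omega g_k^Td_k, \tag{7}$$

with $0<\delta<\omega<1$. If $\nabla f$ is $L$-Lipschitz, the second condition gives $L\alpha_k\|d_k\|\ge(1-\omega)t_k$. The first then gives (2) with $\sigma(t)=\delta(1-\omega)t^2/L$.

### 2.1. Decreases and recoveries

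Sequences are indexed from $0$, and $e_j$ denotes the $j$th unit sequence. For a nonnegative sequence $p$ we put $|p|=\sum_kp_k$.

Let $\Delta_j=f_j-f_{j+1}$. For $\lambda\in W_k$ and $j<k$, let $a_j(\lambda)=\sum_{r=k-j}^k\lambda_r\ge0$ be the total weight on $f_0,\dots,f_j$. Summation by parts gives

$$\sum_{r=0}^k\lambda_rf_{k-r}=f_k+\sum_{j<k}a_j(\lambda)\Delta_j.$$

Hence $R_k=f_k+\phi_k(\Delta)$, where for any real sequence $v$

$$\phi_k(v)=\max\Big[0,\ \max_{\lambda\in W_k}\sum_{j<k}a_j(\lambda)v_j\Big].$$

These functions have three properties:

* (P1) $\phi_k\ge0$, and $\phi_k(v)$ depends only on $v_0,\dots,v_{k-1}$.
* (P2) $\phi_k$ is subadditive and positively homogeneous.
* (P3) $\phi_k$ is nondecreasing in each coordinate.

The *slacks* of $v$ are $s_k(v)=v_k+\phi_k(v)$. We call $v$ *feasible* if all its slacks are nonnegative. Along a run, $s_k(\Delta)=R_k-f_{k+1}\ge\sigma(t_k)$. By (P3),

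$$s_k(v+z)\ge s_k(v)+z_k\qquad\text{whenever } z\ge0. \tag{8}$$

We also set

$$b_{kj}=\phi_k(e_j)=\max_{\lambda\in W_k}\sum_{r=k-j}^k\lambda_r\quad(k>j),\qquad B_j=\sum_{k>j}b_{kj}.$$

**Definition 3.** A *recovery from $j$* is a nonnegative sequence $p$ with $p_k=0$ for $k\le j$ and $p_k\le\phi_k(e_j-p)$ for $k>j$. The *recovery ratio* $\rho_j\in[0,\infty]$ is the supremum of $|p|$ over all recoveries from $j$.

Thus $p$ lists increases that the rule permits after one unit decrease. The sequence $b_{kj}e_k$ is a recovery from $j$, and (P3) gives $p_k\le b_{kj}$ for every recovery from $j$. Therefore

$$\sup_{k>j}b_{kj}\le\rho_j\le B_j. \tag{9}$$

Also by (P3), a nonnegative sequence lying below a recovery is a recovery. Truncating and scaling, we obtain for $0<\eta<1$:

$$\rho_j>1-\eta\ \Longrightarrow\ \text{some finitely supported recovery from } j \text{ has } 1-\eta\le|p|\le1. \tag{10}$$

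Our criterion is

$$\rho_j<\infty\ \text{ for all } j,\qquad\text{and}\qquad\limsup_{j\to\infty}\rho_j<1. \tag{C}$$

## 3. Global convergence

We first prove that (C) is sufficient, then that it is necessary, and finally we make it explicit for nonnegative weights. All three steps use the following lemma, whose proof splits an arbitrary feasible sequence into single decreases and their recoveries. We use the convention $0\cdot\infty=0$.

**Lemma 1.** *Let $\{\phi_k\}$ be any family satisfying (P1) and (P2). For every feasible $v$ and every $N$,*

$$\sum_{k<N}\phi_k(v)\le\sum_{j<N}\rho_j\,s_j(v). \tag{11}$$

*In particular, for $N>j$,*

$$\sum_{j<k<N}b_{kj}\le\rho_j+\sum_{j<k<N}\rho_kb_{kj}. \tag{12}$$

**Proof.** Write $s_j=s_j(v)$. We construct a recovery $p^j$ from each $j$ such that

$$\phi_k(v)=\sum_{j<k}s_jp^j_k\qquad\text{for all }k. \tag{13}$$

Put $p^j_k=0$ for $k\le j$. Since $\phi_0=0$, (13) holds for $k=0$.

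Suppose the coordinates below $k$ have been defined and satisfy (13). For $l<k$, the $l$th coordinate of $\sum_{j<k}s_j(e_j-p^j)$ equals $s_l-\phi_l(v)=v_l$. By (P1) and (P2),

$$0\le\phi_k(v)\le\sum_{j<k}s_j\,\phi_k(e_j-p^j).$$

Choose $\kappa\in[0,1]$ such that $\phi_k(v)$ equals $\kappa$ times the last sum, and put $p^j_k=\kappa\,\phi_k(e_j-p^j)$ for $j<k$. This gives (13) at $k$ and respects Definition 3.

Summing (13) over $k<N$ and using $|p^j|\le\rho_j$ yields (11). The choice $v=e_j$ yields (12). □

**Theorem 1.** *Let Assumption 1 and (C) hold. Then every run satisfies*

$$\sum_k\sigma(t_k)<\infty,\qquad\sum_k(R_k-f_k)<\infty,\qquad\sum_k|f_k-f_{k+1}|<\infty. \tag{14}$$

*If the directions satisfy (3), then $\|g_k\|\to0$. If $\rho_j\le1$ for all $j$, then every run stays in $\mathscr L$ and*

$$f_N\le f_0-\sum_{j<N}(1-\rho_j)\,\sigma(t_j). \tag{15}$$

**Proof.** Let $s_k=s_k(\Delta)=\Delta_k+\phi_k(\Delta)$. Lemma 1 gives

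$$\sum_{j<N}(1-\rho_j)s_j\le f_0-f_N.$$

When all $\rho_j\le1$, this implies (15) and $x_N\in\mathscr L$.

In general, choose $J$ and $\rho<1$ with $\rho_j\le\rho$ for $j\ge J$. For $N>J$,

$$(1-\rho)\sum_{J\le j<N}s_j\le f_0-\inf f+\sum_{j<J}\rho_js_j<\infty.$$

Hence $\sum s_j<\infty$, and (11) gives $\sum\phi_k(\Delta)<\infty$. Since $\sigma(t_k)\le s_k$ and $|\Delta_k|\le s_k+\phi_k(\Delta)$, we obtain (14).

In particular $t_k\to0$. By (3), $\sigma_1(\|g_k\|)\to0$, and so $\|g_k\|\to0$. □

For the converse we must chain infinitely many decreases with almost complete recoveries. With unbounded memory, the increases of one recovery may obstruct all later ones. The next lemma overcomes this when some $B_j$ is infinite.

**Lemma 2.** *Suppose $B_{j_0}=\infty$. For each $k>j_0$, fix $\lambda\in W_k$ attaining $c_k:=b_{kj_0}$. Write $a_{kl}=a_l(\lambda)$ for $l<k$, $a_{kl}=0$ for $l\ge k$, and $A_k(v)=\sum_la_{kl}v_l$.*

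*There is an infinite set $K$ of integers greater than $j_0$ with the following property. For every $\eta\in(0,1)$ and every $N$, there are an index $i\in K\cap[N,\infty)$ and finitely supported sequences $p,z\ge0$, with $p$ supported in $K\cap[N,\infty)$, such that*

* (a) $1-\eta\le|p|\le1$ *and* $|z|\le2\eta$;
* (b) $p_k\le\max[0,\ c_k+A_k(e_i-p)]$ *for all* $k\in K$;
* (c) $A_k(e_i-p+z)\ge0$ *for all sufficiently large* $k\in K$.

**Proof.** *Step 1: the set $K$.* Call a subset of $\{k>j_0:c_k>0\}$ *heavy* if the sum of $c_k$ over it diverges. The whole set is heavy by hypothesis.

Given a heavy set and countably many sequences with values in the compact metrizable space $[0,\infty]$, there is a heavy subset along which all these sequences converge. Indeed, every finite partition of a heavy set has a heavy part. So there are nested heavy subsets $K_1\supset K_2\supset\cdots$ such that each of the first $m$ sequences has oscillation at most $1/m$ on $K_m$. Choose disjoint finite subsets of the $K_m$, each with $\sum c_k\ge1$, and take their union.

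Applying this twice, we find a heavy set $K$ for which all the limits

$$\theta(l,m)=\lim_{k\in K}\frac{a_{kl}}{a_{km}+c_k},\qquad\Theta(m)=\lim_{l\in K}\theta(l,m)$$

exist in $[0,\infty]$.

Now let $\eta$ and $N$ be given. If $\Theta(m_0)<\infty$ for some $m_0$, fix such an $m_0$ and enlarge $N$ so that

$$|\theta(l,m_0)-\Theta(m_0)|<\eta/2\qquad(l\in K,\ l\ge N). \tag{16}$$

In either case let $K'=K\cap[N,\infty)$, which is heavy.

*Step 2: the index $i$ and the sequence $p$.* Define $\tilde\phi_k=\max[0,A_k]$ for $k\in K'$, and $\tilde\phi_k=0$ otherwise. This family satisfies (P1)–(P3), and its recoveries are supported in $K'$. Let $\tilde\rho_j$ be its recovery ratios.

If $\tilde\rho_k\le1-\eta$ for all $k\in K'$, then (12) gives $\eta\sum_{k\in K'}c_k\le\tilde\rho_{j_0}$, so $\tilde\rho_{j_0}=\infty$. In this case take any $i\in K'$ and let $p$ be a recovery from $j_0$ given by (10). Otherwise take $i\in K'$ with $\tilde\rho_i>1-\eta$ and let $p$ be a recovery from $i$ given by (10).

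For $k\in K'$ we have $p_k\le\max[0,c_k-A_k(p)]$ in the first case and $p_k\le\max[0,a_{ki}-A_k(p)]$ in the second. Each implies (b).

*Step 3: the sequence $z$.* Let $T=\{i\}\cup\operatorname{supp}p$, a finite subset of $K'$. We find $z$ with $|z|\le2\eta$ such that

$$|a_{kl}-a_{kl'}|\le A_k(z)\qquad\text{for all } l,l'\in T \text{ and all large } k\in K. \tag{17}$$

If $m_0$ exists, then (16) shows that $z=\eta(e_{m_0}+e_{j_0})$ works. Otherwise $\Theta(m)=\infty$ for all $m$, so some $l^*$ satisfies $\theta(l^*,m)>1/\eta$ for every $m\in T$. Then $0\le a_{km}\le\eta a_{kl^*}$ for $m\in T$ and large $k\in K$, and $z=\eta e_{l^*}$ works.

From (17) and $|p|\le1$ we get, for large $k\in K$,

$$A_k(e_i-p)=(1-|p|)a_{ki}+\sum_lp_l(a_{ki}-a_{kl})\ge-A_k(z).$$

This is (c). □

**Lemma 3.** *If (C) fails, there is a sequence $v$ with bounded partial sums such that $s_k(v)>0$ for all $k$ and $s_k(v)\ge1$ for infinitely many $k$.*

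**Proof.** Let $\eta_m=2^{-m}$. We construct integers $N_1<N_2<\cdots$ and finitely supported feasible sequences

$$h^m=h^{m-1}+e_{i_m}-q^m+z^m,\qquad m\ge1.$$

Here $q^m,z^m\ge0$, the index $i_m$ and the support of $q^m$ lie in $[N_m,N_{m+1})$, and

$$1-2\eta_m\le|q^m|\le1,\qquad|z^m|\le2\eta_m,\qquad s_{i_m}(h^m)\ge1.$$

At stage $m$ write $h=h^{m-1}$ and $\eta=\eta_m$. Take $N=N_m$ beyond the support of $h$ and beyond all indices used so far. It suffices to find $i\ge N$ and finitely supported $q,z\ge0$ of the required sizes, with $q$ supported in $[N,\infty)$, such that

$$\phi_k(h+e_i-q)\ge q_k\qquad(k\ge N). \tag{18}$$

Indeed, $h+e_i-q$ then has the same slacks as $h$ below $N$, nonnegative slacks from $N$ on, and slack at least $1$ at $i$. By (8), adding $z$ does not reduce any slack.

*Case 1: all $B_j$ are finite.* By (9) all $\rho_j$ are finite, so $\limsup\rho_j\ge1$. Start from $h^0=0$.

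For $k\ge N$ put $\varepsilon_k=\phi_k(-h)$. Then $\varepsilon_k\le\sum_l|h_l|b_{kl}$, so $\sum\varepsilon_k<\infty$. Choose $i\ge N$ with $\rho_i>1-\eta$ and $\sum_{k>i}\varepsilon_k\le\eta$. Let $p$ be a recovery from $i$ given by (10), and set

$$q_k=\max[0,p_k-\varepsilon_k]\quad(k\ge N),\qquad z=0.$$

Then $1-2\eta\le|q|\le1$. By (P2) and (P3),

$$\phi_k(h+e_i-q)\ge\phi_k(e_i-q)-\varepsilon_k\ge\phi_k(e_i-p)-\varepsilon_k\ge p_k-\varepsilon_k.$$

Since $\phi_k\ge0$, (18) follows.

*Case 2: $B_{j_0}=\infty$ for some $j_0$.* Use the notation of Lemma 2 and start from $h^0=e_{j_0}$. We maintain the additional property

$$A_k(h^m)\ge c_k\qquad\text{for all sufficiently large }k\in K, \tag{19}$$

which holds for $m=0$.

At stage $m$, take $N$ so large that $A_k(h)\ge c_k$ for all $k\in K\cap[N,\infty)$. Take $i,p,z$ from Lemma 2 and put $q=p$. For $k\in K\cap[N,\infty)$, property (b) gives

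$$\phi_k(h+e_i-p)\ge\max[0,\ c_k+A_k(e_i-p)]\ge p_k.$$

For $k\notin K$ we have $p_k=0$. Thus (18) holds. Property (a) gives the required sizes, and (c) preserves (19).

In both cases, let $u_k=2^{-k}$ and define

$$v=h^0+u+\sum_{m\ge1}(e_{i_m}-q^m+z^m).$$

On the coordinates below $N_{m+1}$ we have $v\ge h^m+u$. By (P1) and (8), $s_k(v)\ge s_k(h^m)+2^{-k}$ for $k<N_{m+1}$. This proves both assertions about the slacks.

In a partial sum of $v$, each complete block $e_{i_m}-q^m$ contributes a number in $[0,2\eta_m]$. At most one block is cut, and it contributes a number in $[-1,1]$. The remaining terms are absolutely summable. Hence the partial sums are bounded. □

We now realize this sequence by a line search method. Let $E$ be the middle-thirds Cantor set, and define

$$\psi(t)=\int_0^{|t|}\operatorname{dist}(\tau,E)\,d\tau,\qquad\Psi(\xi,y)=\sum_{i=1}^8\psi(\xi_i)+\tfrac12\big(\max[0,|y|-1]\big)^2$$

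for $(\xi,y)\in\mathbb R^8\times\mathbb R$. The function $\Psi$ is nonnegative and coercive, and its gradient is $1$-Lipschitz. It does not depend on the scheme.

**Theorem 2.** *A weight scheme is strongly convergent if and only if (C) holds. If (C) fails, then in each of the following settings there is a run with $\alpha_k=1$ and $\sigma(t)=t$ that satisfies (7) for all $0<\delta<\omega<1$ and has $\limsup\|g_k\|>0$.*

* (i) *The objective is $\Psi$, and the directions satisfy $t_k\ge\|g_k\|/\sqrt3$.*
* (ii) *The objective is some $C^\infty$ function on $\mathbb R^2$, bounded together with each of its derivatives. The directions are $d_k=-g_k/\|g_k\|$, and $g_{k+1}^Td_k=0$.*

**Proof.** Sufficiency is Theorem 1. Suppose (C) fails. Take $v$ from Lemma 3 and multiply it by a positive constant so that its partial sums lie in $[-1/14,1/14]$. Put

$$F_k=\frac17-\sum_{j<k}v_j,\qquad\gamma_k=\frac14\min[1,s_k(v)].$$

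Then $0<\gamma_k\le1/4$ and $\limsup\gamma_k>0$. Any iterates with $f_k=F_k$ for all $k$ satisfy

$$R_k-f_{k+1}=s_k(v)\ge4\gamma_k. \tag{20}$$

(i) The self-similarity of $E$ gives, for $0\le t\le1$,

$$\psi(t/3)=\psi(t)/9,\qquad\psi\big((2+t)/3\big)=\psi(2/3)+\psi(t)/9.$$

Together with $\psi(2/3)-\psi(1/3)=1/36$, this gives $\psi(2/3)=2/63$ and

$$\psi\Big(\sum_{m\ge1}2\epsilon_m3^{-m}\Big)=\frac27\sum_{m\ge1}\epsilon_m9^{-m},\qquad\epsilon_m\in\{0,1\}.$$

Every digit in base $9$ is a sum of eight numbers from $\{0,1\}$. Hence $\sum_i\psi(\xi_i)$ takes every value in $[0,2/7]$ on $E^8$, where its gradient vanishes.

Since $F_k\in[1/14,3/14]$ and $\gamma_k^2/2\le1/32$, we can choose $\xi^k\in E^8$ with $\sum_i\psi(\xi^k_i)=F_k-\gamma_k^2/2$. Set

$$x_k=\big(\xi^k,\ (-1)^k(1+\gamma_k)\big),\qquad d_k=x_{k+1}-x_k.$$

Then $\Psi(x_k)=F_k$ and $g_k=(0,(-1)^k\gamma_k)$. With $D_k=2+\gamma_k+\gamma_{k+1}\in[2,5/2]$, we have

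$$g_k^Td_k=-\gamma_kD_k,\qquad g_{k+1}^Td_k=\gamma_{k+1}D_k>0,\qquad D_k^2\le\|d_k\|^2\le8+D_k^2\le3D_k^2.$$

Thus $\gamma_k/\sqrt3\le t_k\le\gamma_k$, and (20) gives (2) and (7). Finally, $\|g_k\|=\gamma_k$ does not tend to zero.

(ii) Let $d_k=(1,0)$ for even $k$ and $d_k=(0,1)$ for odd $k$. Put $x_0=0$ and $x_{k+1}=x_k+d_k$. Let $\chi$ be a $C^\infty$ function equal to $1$ near the origin and supported in the disc of radius $1/3$. Define

$$f(x)=\sum_k\chi(x-x_k)\big[F_k-\gamma_kd_k^T(x-x_k)\big].$$

The supports are disjoint and the coefficients are bounded, so $f$ and each of its derivatives are bounded. We have $f_k=F_k$, $g_k=-\gamma_kd_k$, $t_k=\gamma_k$ and $g_{k+1}^Td_k=0$. Again (20) gives (2) and (7), and $\|g_k\|=\gamma_k$. □

**Remark.** When all $\rho_j\le1$, each coefficient in (15) is best possible. Suppose (15) holds for all runs with coefficients $\kappa_j\ge0$ in place of $1-\rho_j$. Construction (ii) needs only bounded $F_k$ and bounded $\gamma_k$ with $0<\gamma_k\le s_k(v)$. Apply it to $v=e_j-p+\varepsilon u$, where $p$ is a recovery from $j$, $\varepsilon>0$ and $u_k=2^{-k}$, with $\gamma_k=\min[1,s_k(v)]$. Then $\sigma(t_j)=1$, so $\kappa_j\le1-|p|+2\varepsilon$. Hence $\kappa_j\le1-\rho_j$.

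We end the section with the explicit form of (C). Let $\mu_k=\min\{\lambda_0:\lambda\in W_k\}$ be the least weight that the current value can receive.

**Theorem 3.** *Suppose all weights are nonnegative. Then*

$$1-\rho_j\ge\prod_{k>j}(1-b_{kj})\ge0, \tag{21}$$

*and the scheme is strongly convergent if and only if*

$$\liminf_{k\to\infty}\mu_k>0\qquad\text{and}\qquad\sup_j\ \sum_{k>j}\ \max_{\lambda\in W_k}\sum_{r=k-j}^k\lambda_r<\infty. \tag{22}$$

**Proof.** The second condition in (22) says that $B:=\sup_jB_j<\infty$. For nonnegative weights, $a_l(\lambda)$ is nondecreasing in $l$. Hence $b_{kj}$ is nondecreasing in $j$, and $b_{kj}\le b_{k,k-1}=1-\mu_k\le1$.

Let $p$ be a recovery from $j$, and put $U_k=1-\sum_{l<k}p_l$, so that $U_{j+1}=1$. For $k>j$ and $\lambda\in W_k$,

$$a_j(\lambda)-\sum_{j<l<k}a_l(\lambda)p_l\le a_j(\lambda)U_k.$$

If $U_k\ge0$, it follows that $p_k\le b_{kj}U_k$, and therefore $U_{k+1}\ge(1-b_{kj})U_k\ge0$. Induction proves (21).

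Assume (22). Choose $J$ and $\mu\in(0,1)$ with $\mu_k\ge\mu$ for $k>J$. Concavity of the logarithm gives $1-b\ge\mu^{b/(1-\mu)}$ for $0\le b\le1-\mu$. By (21),

$$1-\rho_j\ge\mu^{B/(1-\mu)}>0\qquad(j\ge J).$$

Since all $\rho_j\le1$, (C) holds.

Conversely, assume (C), and let $\rho_j\le\rho<1$ for $j\ge J$. For these $j$, inequality (9) gives $\mu_{j+1}=1-b_{j+1,j}\ge1-\rho$, and (12) gives $B_j\le\rho/(1-\rho)$. For $j<J$ we have $B_j\le J+B_J$. Thus (22) is equivalent to (C), and Theorem 2 completes the proof. □

## 4. Examples

We now evaluate the criterion for four families of rules.

**Example 1.** *Bounded memory.* Let the weights be nonnegative and supported on the last $M$ values. Then $B_j\le M-1$, so the scheme is strongly convergent exactly when $\liminf\mu_k>0$. By (21) and (15), the iterates then stay in $\mathscr L$. This contains Theorem 1 of [20] and removes the lower bounds on all the older weights.

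The rule printed in [20] imposes the lower bound only for $r\ge1$, although the proof there also uses it for $r=0$. The bound for $r=0$ is the one that cannot be omitted: the weights $(\lambda_0,\lambda_1)=(0,1)$ fail.

The max rule with $M\ge2$ has $\mu_k=0$ for $k\ge1$. By Theorem 2(i), condition (3) alone does not give (5) for that rule, even with compact level sets and a Lipschitz gradient.

**Example 2.** *Fixed weights on the whole history.* Let $\pi_r\ge0$ with $\sum_{r\ge0}\pi_r=1$. Consider

$$R_k=\max\Big[f_k,\ \sum_{r\ge0}\pi_rf_{\max[k-r,0]}\Big]$$

and the larger reference value

$$R_k=\sum_{r\ge0}\pi_r\max_{0\le i\le\min[r,k]}f_{k-i},$$

which averages the max rules of all memory lengths. The second has the form (6) with $W_k=\sum_r\pi_rS_{\min[r,k]}$, where $S_m$ is the simplex on the lags $0,\dots,m$.

For both rules, $\mu_k=\pi_0$ for $k\ge1$ and $b_{kj}=\sum_{r\ge k-j}\pi_r$. Hence each is strongly convergent exactly when

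$$\pi_0>0\qquad\text{and}\qquad\sum_rr\pi_r<\infty.$$

For $\pi_r$ proportional to $(r+1)^{-s}$, this means $s>2$. The geometric decay used in [21] can therefore be replaced by polynomial decay.

**Example 3.** *One old value with a varying lag.* For $k\ge1$ let $0\le l(k)<k$ and

$$R_k=\max\big[f_k,\ \tfrac12(f_k+f_{l(k)})\big].$$

Here $\mu_k=1/2$ and $2B_j=\#\{k>j:l(k)\le j\}$, so strong convergence holds exactly when these counts are bounded.

It fails whenever $k-l(k)\to\infty$, however slowly. It holds if $l(2^m)=2^{m-1}$ for $m\ge1$ and $l(k)=k-1$ otherwise, although the lag is then infinitely often half the length of the run.

**Example 4.** *A negative weight.* Let $\beta_1,\beta_2\ge0$, put $\Delta_{-1}=\Delta_{-2}=0$, and take

$$R_k=f_k+\max[0,\ \beta_1\Delta_{k-1}+\beta_2\Delta_{k-2}].$$

For $k\ge2$ the weights are $(1-\beta_1,\ \beta_1-\beta_2,\ \beta_2)$. The recoveries from $j$ are given by $0\le p_{j+1}\le\beta_1$ and $0\le p_{j+2}\le\max[0,\beta_2-\beta_1p_{j+1}]$, with all other entries zero. The largest total is convex in $p_{j+1}$, so

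$$\rho_j=\max[\beta_1,\ \beta_2,\ \beta_1+\beta_2-\beta_1^2].$$

The rule is therefore strongly convergent exactly when $\beta_1<1$ and $\beta_2<1-\beta_1+\beta_1^2$.

This range includes $\beta_1=0$, $\beta_2=3/4$. For that rule the values $f_0,\dots,f_3=2,1,0,\tfrac12$ have positive slacks and give $R_3=5/4$. Thus a strongly convergent rule can have a reference value larger than every function value from which it is formed.

## 5. Conclusions

Among weighted reference values with nonnegative tail sums, condition (C) describes exactly those for which the convergence theorem of Yu and Pu holds. For nonnegative weights it takes the explicit form (22). Each such rule either satisfies the summability estimates (14) on every objective bounded below, or has a run on $\Psi$ that satisfies (3) and violates (5).

Necessity here is a worst-case statement over objectives and directions. Weaker conditions may suffice for convex objectives, for coercive $C^\infty$ objectives, or under (4). The proof of Theorem 1 does not use (P3), so (C) remains sufficient when tail sums are negative, but we do not claim necessity in that case. We have not tested the rules numerically.
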